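# A short convergence proof for ε-enlarged descent on bilinear maximum eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thevenet, Noll and Apkarian minimize the largest eigenvalue of a bilinear matrix function by steps that achieve a prescribed decrease θ, computed from the spectral gaps. Their main theorem asserts that accumulation points of the iterates are critical. We prove it by passing to the limit in one Rayleigh quotient inequality, without their compactness hypothesis. The proof needs no limits of eigenvectors, no semicontinuity of θ and no subdifferential calculus. When the limiting matrix is a multiple of the identity, the whole spectrum must count as a candidate cluster in θ, and an example shows that the assertion is false otherwise. We also give an explicit step that achieves the decrease. For the constrained method, we show that feasible accumulation points are Fritz John points and that infeasible ones are critical for the constraint function.

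*Keywords:* Bilinear matrix inequality (BMI); Eigenvalue optimization; Enlarged subdifferential; Clarke critical point.

## 1 Introduction

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices. Given $A_i,B_{ij}\in\mathbb S^m$, define

$$\mathcal B(x)=A_0+\sum_{i=1}^n A_ix_i+\mathcal R(x),\qquad \mathcal R(x)=\sum_{1\le i<j\le n}B_{ij}x_ix_j,$$

and let $f(x)$ be the largest eigenvalue of $\mathcal B(x)$. The bilinear matrix inequality $\mathcal B(x)\preceq0$, common in feedback design, leads to the programs

$$\text{minimize } f(x),\quad x\in\mathbb R^n, \tag{1}$$

$$\text{minimize } c^\top x\quad\text{subject to } f(x)\le 0. \tag{2}$$

The ε-enlarged descent method computes search directions from the eigenvectors of a leading cluster of eigenvalues. It goes back to Cullum, Donath and Wolfe [2] and Oustry [9] for affine operators, and to Noll and Apkarian [8] in the nonconvex case. Thevenet, Noll and Apkarian [10], whose account of these works we follow, choose the cluster with the largest guaranteed decrease $\theta(x)$. Their main result [10, Theorem 3.6] states that if $\{f\le f(x_1)\}$ is compact and $f(x_{k+1})\le f(x_k)-\theta(x_k)$ for all $k$, then every accumulation point $x^*$ satisfies $0\in\partial f(x^*)$.

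The proof in [10] establishes that $\theta$ is lower semicontinuous. Starting from a subsequence tending to $x^*$, it makes three further extractions: one to make the values of $\theta$ converge, one to freeze the pattern of gaps, and one to make eigenvector bases and dual matrices converge. It also uses the eigenvector formula for $\partial f(x^*)$. The existence of the steps is derived from a perturbation theorem of Oustry and from [8, Lemma 8], neither of which is proved in [10].

Our proof rests on the inequality

$$f(x+h)\ \ge\ \lambda_r(x)-\sigma_r(x)\|h\|-C\|h\|^2 .$$

Here $\lambda_r(x)$ is the last eigenvalue of the cluster and $\sigma_r(x)$ is the length of the shortest enlarged subgradient. If $r$ is the multiplicity of the largest eigenvalue at $x^*$, then $\lambda_r\to f(x^*)$ and $\sigma_r\to0$ along the subsequence. The limiting inequality shows that $x^*$ is critical. The only outside facts used are the Rayleigh bounds and the continuity of eigenvalues.

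The ingredients have precedents. For affine operators, the inequality reflects the inclusion of the enlarged subdifferential in the ε-subdifferential [9], and taking limits in ε-subgradient inequalities is classical [4]. Inequalities of this form with a quadratic term define inexact stationarity for weakly convex functions [5, 6], and Mengi [7] uses quadratic support functions for extreme eigenvalues. That only the first gap of the limiting matrix matters is remarked in [10, Section 3.2]. Our contribution is to combine these observations so that the semicontinuity argument becomes unnecessary.

Section 2 treats program (1). The whole convergence proof consists of Lemma 2.1 and the proof of Theorem 2.3, while Proposition 2.2 separately shows that the steps exist. Section 3 applies the same argument to (2). Section 4 gives three small examples that mark the limits of these results.

### Notation

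We write $X\bullet Y=\operatorname{Tr}(XY)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_2$ the spectral norm. The eigenvalues of $\mathcal B(x)$ are $\lambda_1(x)\ge\dots\ge\lambda_m(x)$, and they are continuous in $x$. We have the exact expansion

$$\mathcal B(x+h)=\mathcal B(x)+\mathcal B'(x)h+\mathcal R(h). \tag{3}$$

Put $C=\max_{\|h\|=1}\|\mathcal R(h)\|_2$, and let $M(x)$ be the common operator norm of $\mathcal B'(x)$ and its adjoint $\mathcal B'(x)^\star$. By the definition of the Clarke subdifferential [1], the condition $0\in\partial f(x)$ means that

$$f^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}{t}\ge0\quad\text{for all }h.$$

## 2 The unconstrained program

### 2.1 *Enlarged subgradients and guaranteed decrease*

We recall the objects of [10], indexing them by the size of the cluster. Set $\Delta_r(x)=\lambda_r(x)-\lambda_{r+1}(x)$ for $r<m$, and $\Delta_m(x)=+\infty$. Call $r$ a *gap index* at $x$ if $\Delta_r(x)>0$. The gap indices are exactly the values taken, for $\epsilon>0$, by the number of eigenvalues exceeding $\lambda_1(x)-\epsilon$.

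For a gap index $r$, let $E_r(x)$ be the span of the eigenvectors belonging to $\lambda_1(x),\dots,\lambda_r(x)$. The *enlarged subdifferential* is the compact convex set

$$\delta_rf(x)=\{\mathcal B'(x)^\star G:\ G\succeq0,\ \operatorname{Tr}G=1,\ \operatorname{range}G\subset E_r(x)\}.$$

Let $g$ be its shortest element and put $\sigma_r(x)=\|g\|$. If $g\ne0$, the direction of steepest enlarged descent is $d=-g/\|g\|$, and we set

$$\theta_r(x)=\min\left\{\frac{\Delta_r(x)}{16}\left(\sqrt{1+\frac{32}{9}\frac{\sigma_r(x)}{M(x)}}-1\right)^{2},\ \frac{\sigma_r(x)^2}{8L}\right\}. \tag{4}$$

The second term is $+\infty$ if $L=0$. If $g=0$, we set $\theta_r(x)=0$. Finally,

$$\theta(x)=\max\{\theta_r(x):\ r\text{ is a gap index at }x\}. \tag{5}$$

In [10], $L=|\langle d,\mathcal B''d\rangle|$ is the size of the second derivative along $d$. We allow any $L=L(x,r)$ with $\|\mathcal R(d)\|_2\le L\le\bar L$, where $\bar L$ is a fixed constant. Convergence uses only $0\le L\le\bar L$.

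Formulas (4) and (5) are (19)–(21) of [10]. The inner maximum printed in (21) there is a misprint for the minimum in (20). The index $r=m$ is discussed in Remark 2.4.

**LEMMA 2.1** *If $r$ is a gap index at $x$, then for all $h\in\mathbb R^n$,*

$$f(x+h)\ \ge\ \lambda_r(x)-\sigma_r(x)\|h\|-C\|h\|^2. \tag{6}$$

*Proof* Write the shortest element of $\delta_rf(x)$ as $g=\mathcal B'(x)^\star G$. The matrix $G$ is a convex combination of matrices $uu^\top$ with unit vectors $u\in E_r(x)$. Hence, by the Rayleigh bounds and (3),

$$
\begin{aligned}
f(x+h)\ \ge\ G\bullet\mathcal B(x+h)&=G\bullet\mathcal B(x)+g^\top h+G\bullet\mathcal R(h)\\
&\ge\lambda_r(x)-\|g\|\,\|h\|-C\|h\|^2. \qquad\square
\end{aligned}
$$

The next result shows that the decrease (4) can be attained. It replaces [10, Proposition 3.5] and is not used in the convergence proof. We first note that $\sqrt{1+z}-1\le z/2$ and $16/81<1/5$, while $\sigma_r\le M$ because $\|G\|\le1$. So whenever $\sigma_r>0$,

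$$\theta_r\le\min\left\{\frac{\Delta_r\sigma_r^2}{5M^2},\ \frac{\sigma_r^2}{8L}\right\}\le\frac{\Delta_r}{5}. \tag{7}$$

**PROPOSITION 2.2** *Let $r$ be a gap index at $x$ with $\sigma=\sigma_r(x)>0$, and let $d$ be the associated direction. Put $M=M(x)$, $\Delta=\Delta_r(x)$ and $\kappa=L+M^2/(2\Delta)$. Then*

$$f(x+td)\le f(x)-\sigma t+\kappa t^2\qquad(t\ge0). \tag{8}$$

*If $\kappa>0$, the step $t=\sigma/(2\kappa)$ lowers $f$ by at least $\theta_r(x)$. If $\kappa=0$, then $f$ is unbounded below.*

*Proof* Let $D=\mathcal B'(x)d$, so that $\|D\|\le M$. Since $g$ is the shortest element of the convex set $\delta_rf(x)$, every $g'$ in that set satisfies $g^\top g'\ge\sigma^2$. Taking $g'=\mathcal B'(x)^\star(uu^\top)$ gives $u^\top Du\le-\sigma$ for all unit $u\in E_r(x)$. If $r=m$, this and (3) prove (8).

If $r<m$, write an arbitrary unit vector as $v=\sqrt{1-s^2}\,u+sw$, with $0\le s\le1$ and unit vectors $u\in E_r(x)$, $w\perp E_r(x)$. Then $\|vv^\top-uu^\top\|^2=2-2(u^\top v)^2=2s^2$, and

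$$v^\top\mathcal B(x)v\le f(x)-\Delta s^2,\qquad v^\top Dv\le-\sigma+\sqrt2\,Ms.$$

By (3),

$$v^\top\mathcal B(x+td)v\le f(x)-\sigma t+Lt^2+\big(\sqrt2\,Mts-\Delta s^2\big).$$

The bracket is at most $M^2t^2/(2\Delta)$, which proves (8). For $\kappa=0$, let $t\to\infty$. For $\kappa>0$, the stated step lowers $f$ by at least

$$\frac{\sigma^2}{2M^2/\Delta+4L}\ \ge\ \min\left\{\frac{\Delta\sigma^2}{4M^2},\frac{\sigma^2}{8L}\right\}\ \ge\ \theta_r(x),$$

where the last inequality follows from (7). □

### 2.2 *Convergence*

The following theorem contains [10, Theorem 3.6], which has $\tau=1$ and assumes a compact level set.

**THEOREM 2.3** *Let $\tau>0$, let $\theta$ be given by (5), and suppose that $f(x_{k+1})\le f(x_k)-\tau\theta(x_k)$ for all $k$. Then every accumulation point $x^*$ of $(x_k)$ satisfies*

$$f(x^*+h)\ge f(x^*)-C\|h\|^2\qquad\text{for all }h\in\mathbb R^n, \tag{9}$$

*and hence $0\in\partial f(x^*)$. If $\mathcal B(x^*)$ is not a multiple of the identity, the same holds when the index $r=m$ is omitted from (5), an empty maximum being $0$.*

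*Proof* Let $x_k\to x^*$ for $k\in\mathcal K$. The whole sequence $f(x_k)$ is nonincreasing, so it converges to $f(x^*)$. Therefore $\theta(x_k)\to0$.

Let $r$ be the multiplicity of the largest eigenvalue of $\mathcal B(x^*)$. Along $\mathcal K$ we have

$$\lambda_r(x_k)\to f(x^*),\qquad \Delta_r(x_k)\to\Delta_r(x^*)>0 .$$

Thus $r$ is a gap index at $x_k$ for large $k\in\mathcal K$, and $\theta_r(x_k)\le\theta(x_k)\to0$. In (4), the gap stays away from $0$ while $M(x_k)$ and $L$ stay bounded. This forces $\sigma_r(x_k)\to0$ along $\mathcal K$.

Now fix $h$, put $x=x_k$ in (6), and pass to the limit along $\mathcal K$. The result is (9). Replacing $h$ by $th$ and letting $t\downarrow0$ gives $f^\circ(x^*;h)\ge0$, so $0\in\partial f(x^*)$.

Only the index $r$ was used, and $r<m$ unless $\mathcal B(x^*)$ is a multiple of the identity. □

*Remark 2.4* The index $r=m$ is left implicit in [10]. It appears among the candidates in Table 1 there, but $\Delta_m$ is given no value, and the proof presupposes that $\mathcal B(x^*)$ has two distinct eigenvalues. Theorem 2.3 covers both readings.

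- If $r=m$ is included, the conclusion always holds. The proof works equally with any positive constant in place of $\Delta_m=+\infty$.
- If $r=m$ is omitted, the conclusion holds whenever $\mathcal B(x^*)$ has two distinct eigenvalues. Example 4.1 shows that it can fail in the remaining case.

The discussion preceding (21) in [10] also takes some $\sigma_r(x)$ to vanish. At such points $\sigma_m(x)=0$, and the two readings give the same $\theta(x)$.

Applied to a constant sequence, Theorem 2.3 shows that $\theta(x)=0$ implies $0\in\partial f(x)$. So if $f$ is bounded below, the following algorithm is well defined, and any point at which it stops or accumulates is critical.

> **Enlarged descent for (1) with an explicit step**
>
> 1. Compute $\theta(x)$. Stop if it is zero.
> 2. Choose $r$ attaining (5), and compute $d$, $\sigma$ and $\kappa$ as in Proposition 2.2.
> 3. Replace $x$ by $x+\frac{\sigma}{2\kappa}d$ and repeat.

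## 3 The constrained program

For program (2), the method of [10] takes a descent step at $x$ for the progress function

$$\phi(y,x)=\max\{c^\top(y-x),\,f(y)\}.$$

This is the largest eigenvalue of the bilinear operator $y\mapsto\operatorname{diag}(c^\top(y-x),\mathcal B(y))$. Let $\hat\sigma_r(x)$ and $\hat\theta(x)$ be the quantities of Section 2 for this operator at $y=x$, with $\bar L$ independent of $x$. The constant $C$ is unchanged.

**THEOREM 3.1** *Let $\tau>0$ and suppose that $\phi(x_{k+1},x_k)\le\phi(x_k,x_k)-\tau\hat\theta(x_k)$ for all $k$. If one iterate is feasible, so are all later ones. Moreover, the following hold at every accumulation point $x^*$.*

*(i) If $f(x^*)>0$, then $0\in\partial f(x^*)$.*

*(ii) If $f(x^*)\le0$, then $x^*$ is a Fritz John point: for some $\mu\in[0,1]$,*

$$0\in(1-\mu)c+\mu\,\partial f(x^*),\qquad \mu f(x^*)=0.$$

*If in addition $f(x^*)<0$ or $0\notin\partial f(x^*)$, then $\mu<1$, so $x^*$ is a KKT point.*

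*Proof* Note that $\phi(x,x)=\max\{0,f(x)\}$. If no iterate is feasible, then $0<f(x_{k+1})\le f(x_k)-\tau\hat\theta(x_k)$ for all $k$, so $\hat\theta(x_k)\to0$. If $x_k$ is feasible, the hypothesis gives

$$f(x_{k+1})\le0,\qquad c^\top x_{k+1}\le c^\top x_k-\tau\hat\theta(x_k).$$

From then on $c^\top x_k$ is nonincreasing and tends to $c^\top x^*$, so again $\hat\theta(x_k)\to0$.

Let $x_k\to x^*$ along $\mathcal K$, and let $r$ be the multiplicity of the largest eigenvalue of $\operatorname{diag}(0,\mathcal B(x^*))$. Along $\mathcal K$, the $r$th eigenvalue of $\operatorname{diag}(0,\mathcal B(x_k))$ tends to $\phi(x^*,x^*)$, and its $r$th gap stays away from $0$. The derivative of the augmented operator has norm at most $\|c\|+M(x_k)$. Thus (4) forces $\hat\sigma_r(x_k)\to0$ along $\mathcal K$. Applying Lemma 2.1 to $\phi(\cdot,x_k)$ at $x_k$ and passing to the limit, we obtain

$$\phi(x^*+h,x^*)\ge\phi(x^*,x^*)-C\|h\|^2\qquad\text{for all }h.$$

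Hence $x^*$ is critical for $\phi(\cdot,x^*)$.

The Clarke subdifferential of a maximum of finitely many locally Lipschitz functions lies in the convex hull of the subdifferentials of the active ones [1, Proposition 2.3.12]. This gives (i) and the multiplier in (ii). Finally, $\mu=1$ implies both $f(x^*)=0$ and $0\in\partial f(x^*)$. □

Theorem 4.1 of [10] assumes that the feasible set has nonempty interior and that $c^\top x$ is bounded below on it. It asserts criticality for $f$ whenever all iterates are infeasible, and the KKT conditions otherwise. Theorem 3.1 gives both assertions when $f(x^*)\ne0$. When $f(x^*)=0$ our conclusion is weaker, and necessarily so, since Examples 4.2 and 4.3 refute the two stronger assertions.

## 4 Examples

In all three examples $t=t_k=2^{-k-1}$ for $k\ge1$. The estimates use only the bound $\theta_r\le\Delta_r/5$ from (7), so they do not depend on the choice of $L$.

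*Example 4.1 (the index $r=m$ is needed).* Let

$$\mathcal B(u,v)=\operatorname{diag}(2u-v+uv,\ \ 2v-u+uv,\ \ u+v-uv).$$

Suppose $f(u,v)\le1$. Adding the third entry to each of the other two gives $u,v\le2/3$. The bound on the second entry reads $(u+2)(1-v)\ge1$, so $u>-2$, and by symmetry $v>-2$. Hence $\{f\le1\}$ is compact.

At $x_k=(t,t)$ the eigenvalues are $2t-t^2>t+t^2=t+t^2$. In particular $f(x_1)<1$. If $r=3$ is omitted from (5), only $r=1$ remains, and

$$\theta_1(x_k)\le \tfrac15t<t-\tfrac34t^2=f(x_k)-f(x_{k+1}).$$

So the decrease condition holds, and $x_k\to0$. But near the origin all three entries have derivative at most $-1/2$ in the direction $h=(-1,-1)$. Thus $f^\circ(0;h)<0$, and the limit is not critical.

The next two examples satisfy the hypotheses of [10, Theorem 4.1], including its strict decrease condition.

*Example 4.2 (infeasible iterates with a limit that is not critical for $f$).* Take $n=m=1$, $c=1$, $\mathcal B(x)=-x$ and $x_k=-t$. The augmented matrix has eigenvalues $t>0$, and the corresponding entries have derivatives $-1$ and $1$. Hence $\hat\sigma_2(x_k)=0$ and $\hat\theta(x_k)\le t/5$, while

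$$\phi(x_k,x_k)-\phi(x_{k+1},x_k)=t/2>\hat\theta(x_k).$$

Every iterate is infeasible, yet at the limit $\partial f(0)=\{-1\}$.

*Example 4.3 (feasible iterates with a limit that is not a KKT point).* Take $c=(1,1)$, $\mathcal B(u,v)=\operatorname{diag}(-uv,\,-1-u-v)$ and $x_k=(t,t)$. The augmented matrix has eigenvalues $0>-t^2>-1-2t$. Its first two entries have gradients $(1,1)$ and $(-t,-t)$. Hence $\hat\sigma_2(x_k)=\hat\sigma_3(x_k)=0$ and $\hat\theta(x_k)\le t^2/5$, while

$$\phi(x_k,x_k)-\phi(x_{k+1},x_k)=t^2/4>\hat\theta(x_k).$$

Every iterate is strictly feasible. At the limit $\partial f(0)=\{0\}$ and $c\ne0$, so no KKT multiplier exists.

## 5 Conclusion

Criticality of the accumulation points of ε-enlarged descent follows from the lower bound (6), used at one fixed eigenvalue index. A second Rayleigh quotient estimate, the upper bound (8), supplies a step with the prescribed decrease. Together they give a self-contained analysis of the unconstrained method, and the same lower bound yields the Fritz John conditions at feasible accumulation points of the constrained method.
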